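# A CHARACTERISATION OF THE APPROXIMATE SUBDIFFERENTIAL OF LIPSCHITZ FUNCTIONS BY THE CHAIN RULE

Claude

*Autonomous unpublished manuscript*

We prove that, for locally Lipschitz functions on Banach spaces, the approximate subdifferential is the only local, closed subdifferential which respects affine operations, obeys the nonconvex chain rule and gives $|t|$ and $-|t|$ their usual limiting subgradients at zero. Fermat's rule, the Lipschitz bound and agreement with convex analysis are not assumed; they are consequences.

## 1. INTRODUCTION

Ioffe [6] and Jourani and Thibault [10] proved, under compactness conditions on the inner mapping $G$, that the approximate subdifferential $\partial_A$ satisfies

$$(1)\qquad \partial(g\circ G)(x_0)\subset\bigcup_{y^*\in\partial g(G(x_0))}\partial(y^*\circ G)(x_0).$$

In [11] Jourani and Thibault gave a short proof for reflexive spaces. They stressed that (1) leads directly to Kuhn–Tucker multipliers, and that Clarke's subdifferential $\partial_C$ [2] satisfies it only after convexification. This raises the question of which other subdifferentials satisfy (1).

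We show that (1) leaves essentially no choice once one requires, on the real line,

$$(2)\qquad \partial|\cdot|(0)\subset[-1,1],\qquad \partial(-|\cdot|)(0)\subset\{-1,1\}.$$

Any local subdifferential of Lipschitz functions which respects affine operations and satisfies (1) and (2) is contained in $\partial_A$, and its closure is $\partial_A$ (Theorem 7). In reflexive spaces this gives a converse to the result of [11] (Corollary 8). We also prove, without (2), that a closed subdifferential of this kind contained in $\partial_C$ must contain $\partial_A$ as soon as it differs from $\partial_C$ for a single concave function (Theorem 10).

The closest earlier results are the minimality theorems of Ioffe [5] and of Mordukhovich and Shao [13], and Ioffe's uniqueness theorem [8] (see also [9]). The last states that the $G$-subdifferential is the only subdifferential which is trustworthy, robust, tight and geometrically compatible on all Banach spaces. All these theorems take a necessary condition for minima among their axioms. Here no variational property is assumed.

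The conclusion is not a formal consequence of (1). For piecewise affine functions and mappings, the set of gradients of the full-dimensional pieces adjacent to a point satisfies all our assumptions, yet it omits $0$ at the minimum of $|\cdot|$. (This is a special case of Nesterov's lexicographic differentiation [15].) Our proof therefore uses functions which oscillate at all small scales. The main device is to write one such function as a composition in two ways and compare the two estimates (Lemma 3). The other tools are classical: Whitney-type dyadic nets, McShane's extension theorem [12], Moreau envelopes [14] and Erdős's graphs of large girth and chromatic number [3].

## 2. SUBDIFFERENTIALS WHICH OBEY THE CHAIN RULE

Let $\mathcal X$ be a class of real Banach spaces which contains $\mathbb R$ and is stable under isomorphisms and under $X\mapsto X\times\mathbb R$. Examples are the finite dimensional spaces, the reflexive spaces and all Banach spaces. The Euclidean norm of $\mathbb R^n$ is written $|\cdot|$. A mapping $G:X\to Y$ is *elementary* at $x_0$ if near $x_0$ it is the sum of a continuous linear mapping and a Lipschitz mapping with values in a finite dimensional subspace.

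A *calculus* on $\mathcal X$ assigns a set $\partial f(x)\subset X^*$ to each $X\in\mathcal X$, each $x\in X$ and each real function $f$ which is Lipschitz around $x$, in such a way that

- (i) $\partial f(x)$ depends only on the values of $f$ near $x$;
- (ii) $\partial 0(x)=\{0\}$, and $\partial(\lambda f+x^*+c)(x)=\lambda\partial f(x)+x^*$ for $\lambda>0$, $x^*\in X^*$, $c\in\mathbb R$;
- (iii) formula (1) holds whenever $X,Y\in\mathcal X$, $G:X\to Y$ is elementary at $x_0$ and $g$ is Lipschitz around $G(x_0)$.

With $\operatorname{cl}^*$ denoting weak-star closure, put

$$\bar\partial f(x_0)=\bigcap_{\delta>0}\operatorname{cl}^*\bigcup_{\|x-x_0\|<\delta}\partial f(x).$$

Here and below $\delta$ is small enough for $f$ to be Lipschitz on the ball. The calculus is *closed* if $\bar\partial=\partial$.

For a finite dimensional subspace $L\subset X$, let $\partial_L^-f(x)$ be the set of all $x^*\in X^*$ such that $\langle x^*,v\rangle\le\liminf_{t\downarrow0}t^{-1}(f(x+tv)-f(x))$ for every $v\in L$. The approximate subdifferential is (see [6, 10])

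$$\partial_Af(x_0)=\bigcap_{L}\ \bigcap_{\delta>0}\operatorname{cl}^*\bigcup_{\|x-x_0\|<\delta}\partial^-_Lf(x).$$

For an injective linear mapping $T:\mathbb R^n\to X$, let $A(T,\delta)$ be the set of all $a\in\mathbb R^n$ such that, for some $x$ with $\|x-x_0\|<\delta$,

$$f(x+Tu)\ge f(x)+\langle a,u\rangle+o(|u|)\qquad(u\to0).$$

Then

$$(3)\qquad x^*\in\partial_Af(x_0)\iff T^*x^*\in\operatorname{cl}A(T,\delta)\ \text{ for all }n,\ T\text{ and }\delta.$$

Indeed, Dini and Fréchet subgradients of Lipschitz functions agree in finite dimensions. Thus, when $L$ is the range of $T$, the mapping $T^*$ sends the union in the definition onto $A(T,\delta)$. This gives one implication. For the other, choose $T$ whose range contains both $L$ and the vectors defining a given weak-star neighbourhood of $x^*$.

By (3), $\partial_A$ is closed. Properties (i), (ii) and (2) follow from its definition. An elementary mapping has a strict prederivative with compact values and is strongly compactly Lipschitzian, so the known chain rules give (iii).

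**THEOREM 1.** [6, 10] *The approximate subdifferential is a closed calculus on $\mathcal X$ satisfying* (2).

To prove the converse we need the following property, in which $d\ge1$ is an integer.

$(M_d)$ *For any finite family $(f_j)$ of functions Lipschitz around $x$, each element of $\partial(\min_jf_j)(x)$ is a convex combination of at most $d$ vectors $x_j^*\in\partial f_j(x)$ with distinct indices $j$.*

**LEMMA 2.** *Every calculus has the following properties.*

- (a) *If $B$ is continuous and linear, then $\partial(g(B\cdot+y))(x)\subset B^*\partial g(Bx+y)$.*
- (b) *$\partial(f_1+f_2)(x)\subset\partial f_1(x)+\partial f_2(x)$.*
- (c) *If $f$ is invariant under translations by a subspace $V$, then every element of $\partial f(x)$ vanishes on $V$.*
- (d) *Let $f=\varphi\circ(B-\Lambda)+W$, where $B:X\to\mathbb R^n$ is continuous and linear, $\varphi,\Lambda,W$ are Lipschitz, and $\Lambda,W$ are invariant under translations by $V$. Then each element of $\partial f(x)$ agrees on $V$ with $B^*\xi$ for some $\xi\in\partial\varphi(Bx-\Lambda(x))$.*
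- (e) *If* (2) *holds, then so does $(M_1)$.*

**PROOF:** Assertion (a) follows from (ii) and (iii).

For (b), put $g(x,s)=f_1(x)+s$. By (a) and (ii), $\partial g(x,s)\subset\partial f_1(x)\times\{1\}$. Now apply (1) with $G(x)=(x,f_2(x))$.

For (c), let $0\ne v\in V$. Then $f$ is unchanged by composition with a continuous affine projection along $v$ which fixes $x$, and (a) applies.

For (d), use (b), then (1) with $G=B-\Lambda$, and finally (ii) and (c).

For (e), write $g(s,t)=\min(s,t)=\frac12(s+t)-\frac12|s-t|$. By (a), (ii) and (2), $\partial g(s,s)\subset\{(1,0),(0,1)\}$. The same inclusion holds off the diagonal by (i) and (ii). Formula (1) now gives $(M_1)$ for two functions, and induction completes the proof. □

The next lemma is the key to our results. It says that if $H$ does not depend on $y$ inside a cone, then subgradients along the edge of the cone lift to subgradients of $H$ with no $y$-component. Its second case will be used in Section 3.

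**LEMMA 3.** *Let $\partial$ be a calculus which either satisfies $(M_1)$, or satisfies $(M_d)$ and is contained in $\partial_C$. Let $P:X\to\mathbb R^n$ be continuous and linear, and let $H$ be Lipschitz around $p_0=(x_0,Px_0,0)\in X\times\mathbb R^n\times\mathbb R$. Assume that, near $p_0$,*

$$(4)\qquad H(x,y,r)=H(x,Px,r)\quad\text{whenever }|y-Px|\le r.$$

*Put $f(x)=H(x,Px,0)$. Then for each $x^*\in\partial f(x_0)$ there is $\beta\in\mathbb R$ with $(x^*,0,\beta)\in\partial H(p_0)$.*

**PROOF:** In the first case put $d=1$. For $t=(t^1,\dots,t^{2d+1})\in(\mathbb R^n)^{2d+1}$ let

$$Jt=\frac{t^1+\dots+t^{2d+1}}{(2d+1)\sqrt n}.$$

Then $|Jt|\le\|t\|_\infty=\max_\ell\ell(t)$, where $\ell$ runs through the scalar coordinate functionals and their negatives. Let $K$ be a Lipschitz constant of $H$ in $r$ near $p_0$. By (4), near $(x_0,0)$ the function

$$F(x,t)=H(x,Px+\theta Jt,\|t\|_\infty)-K\|t\|_\infty$$

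is the same for $\theta=0$ and $\theta=1$. Since $F(\cdot,0)=f$, Lemma 2(a) gives $b$ with $(x^*,b)\in\partial F(x_0,0)$.

We claim that for each $\theta\in\{0,1\}$ there are $(a_\theta,\eta_\theta,\beta_\theta)\in\partial H(p_0)$ and a vector $\sigma_\theta$ with at most $d$ nonzero scalar coordinates such that

$$(5)\qquad x^*=a_\theta+P^*\eta_\theta,\qquad b=\theta J^*\eta_\theta+\sigma_\theta.$$

In the first case, note that $H-Kr$ is nonincreasing in $r$, so that

$$F(x,t)=\min_\ell\,[H(x,Px+\theta Jt,\ell(t))-K\ell(t)].$$

Then $(M_1)$ and Lemma 2(a) give (5) with $\sigma_\theta=(\beta_\theta-K)\ell$ for some $\ell$.

In the second case, apply (1) to the outer function $H-Kr$ and the elementary mapping $(x,t)\mapsto(x,Px+\theta Jt,\|t\|_\infty)$. Since $\partial\subset\partial_C$, we have $\beta_\theta\le K$. The scalarised mapping is therefore a linear functional plus $\min_\ell(K-\beta_\theta)\ell(t)$, and $(M_d)$ gives (5).

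By (5), $J^*\eta_1=\sigma_0-\sigma_1$ has at most $2d$ nonzero coordinates. But $J^*\eta_1$ consists of $2d+1$ copies of a positive multiple of $\eta_1$. Hence $\eta_1=0$ and $a_1=x^*$. □

Functions satisfying (4) will be built from the dyadic nets

$$Z(S,w,i)=\{(\rho(w+S\nu),\rho):\ \nu\in\mathbb Z^n,\ \rho=2^l,\ l\in i+3\mathbb Z\},$$

where $S>0$, $w\in\mathbb R^n$ and $i\in\{0,1,2\}$.

**LEMMA 4.** *If $S\ge4R>0$, there is a Lipschitz mapping $(\Lambda,\Theta):\mathbb R^n\times\mathbb R\to\mathbb R^n\times\mathbb R$ which fixes every point of $\mathbb R^n\times\{0\}$ and which, for each $(z,\rho)\in Z(S,w,i)$, takes the value $(z,\rho)$ on the set*

$$(6)\qquad\{(y,r):\ |y-z|\le R\rho,\ \ 2\rho/3\le r\le2\rho\}.$$

**PROOF:** Let $(y,r)$ and $(y',r')$ lie in the sets (6) belonging to distinct points $(z,\rho)$ and $(z',\rho')$, with $\rho'\le\rho$. If $\rho'=\rho$, then $|z-z'|\ge4R\rho$ and so $|z-z'|\le2|y-y'|$. Otherwise $\rho'\le\rho/8$, so $r-r'\ge\rho/3$ and

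$$|\rho-\rho'|\le3|r-r'|,\qquad|z-z'|\le|y-y'|+6R|r-r'|.$$

Thus the sets (6) are disjoint and the prescribed mapping is Lipschitz on their union. Extend it coordinatewise by [12]. The extension fixes the points of $Z(S,w,i)$, whose closure contains $\mathbb R^n\times\{0\}$. □

**PROPOSITION 5.** *Let $\partial$ be a calculus satisfying $(M_1)$ and let $T:\mathbb R^n\to X$ be linear and injective. Let $f:X\to\mathbb R$ and $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz, with $\varphi(0)=0$. Assume that for some $c>0$*

$$f(x+Tu)-f(x)\le\varphi(u)-c|u|\qquad(x\in X,\ u\in\mathbb R^n).$$

*Then $T^*\partial f(x_0)\subset\partial\varphi(0)$ for every $x_0\in X$.*

**PROOF:** Choose a continuous linear $P:X\to\mathbb R^n$ with $PT=I$. Put $Q=I-TP$ and

$$E(x,z)=f(Qx+Tz)+\varphi(Px-z).$$

Then $E(x,Px)=f(x)$ and $E(x,z)\ge f(x)+c|Px-z|$. Let $k>0$ be a Lipschitz constant of $E$ in $z$, and set $C=4k\sqrt n$ and $R=2+C/c$. With $Z=\{(2^l\nu,2^l):\nu\in\mathbb Z^n,\ l\in\mathbb Z\}$, define

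$$h(x,r)=\inf_{(z,\rho)\in Z}\,[E(x,z)+C|r-\rho|].$$

Let $r>0$. There is $(z,\rho)\in Z$ with $|r-\rho|\le r/3$ and $|Px-z|\le\sqrt n\,\rho/2$, whence $h(x,r)\le f(x)+Cr/2$. Any $(z,\rho)\in Z$ for which the bracket is at most $f(x)+Cr/2$ satisfies $|r-\rho|\le r/2$ and $c|Px-z|\le Cr/2$, and therefore

$$(7)\qquad2\rho/3\le r\le2\rho,\qquad|Px-z|\le C\rho/c.$$

There are finitely many such points, so the infimum is attained at one of them. If $|y-Px|\le r$, then $(y,r)$ lies in the set (6) belonging to that point.

Fix an integer $S\ge4R$. Then $Z$ is a finite union of sets $Z(S,w,i)$. Let $(\Lambda_j,\Theta_j)$ be the corresponding mappings from Lemma 4. Put

$$D(z,\rho)=\inf_{(z',\rho')\in Z}(k|z-z'|+C|\rho-\rho'|)$$

and, with $\Lambda_j$ and $\Theta_j$ evaluated at $(y,r)$,

$$H_j(x,y,r)=E(x,\Lambda_j)+C|r-\Theta_j|+D(\Lambda_j,\Theta_j).$$

These functions are Lipschitz and $H_j(x,Px,0)=f(x)$. The choice of $D$ gives $H_j(x,y,r)\ge h(x,r)$ everywhere. By the preceding paragraph, equality holds for some $j$ whenever $r>0$ and $|y-Px|\le r$. So $H=\min_jH_j$ satisfies (4).

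Let $x^*\in\partial f(x_0)$. By Lemma 3 and $(M_1)$, $(x^*,0,\beta)\in\partial H_j(x_0,Px_0,0)$ for some $j$ and $\beta$. Since $QT=0$, the function $H_j$ is the sum of $\varphi(Px-\Lambda_j(y,r))$ and a function invariant under the translations $(Tu,0,0)$. As $\Lambda_j(Px_0,0)=Px_0$ and $PT=I$, Lemma 2(d) gives $T^*x^*\in\partial\varphi(0)$. □

Taking $X=\mathbb R^n$, $T=I$ and $f=0$, we see that $(M_1)$ implies the following form of Fermat's rule.

$(F)$ *If $\varphi$ is Lipschitz on $\mathbb R^n$, $\varphi(0)=0$ and $\varphi\ge c|\cdot|$ for some $c>0$, then $0\in\partial\varphi(0)$.*

If (2) holds, we may also take $n=1$ and $\varphi=\kappa'|\cdot|$, and let $\kappa'\downarrow\kappa$. This gives a Lipschitz bound.

$(B)$ *If $f$ is Lipschitz on $X$, $v\in X$ and $|f(x+sv)-f(x)|\le\kappa|s|$ for all $x$ and $s$, then $|\langle x^*,v\rangle|\le\kappa$ for all $x^*\in\partial f(x_0)$.*

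**LEMMA 6.** *If a calculus satisfies $(F)$ and $(B)$, then $\partial_A\subset\bar\partial$.*

**PROOF:** Let $f$ be Lipschitz around $x_0$ and put $U_\delta=\bigcup_{\|x-x_0\|<\delta}\partial f(x)$. Let $a\in A(T,\delta)$, with corresponding point $x$, and let $\varepsilon>0$. For $u$ near zero,

$$\varphi(u):=f(x+Tu)-f(x)-\langle a,u\rangle+2\varepsilon|u|\ge\varepsilon|u|.$$

Extend $\varphi$ from a neighbourhood of zero to a Lipschitz function on $\mathbb R^n$ and take its maximum with $\varepsilon|\cdot|$. Then $(F)$ and (i) give $0\in\partial\varphi(0)$. By Lemma 2(a), (b) and property $(B)$, $\operatorname{dist}(a,T^*\partial f(x))\le2\varepsilon$. Hence $A(T,\delta)\subset\operatorname{cl}T^*U_\delta$.

If $x^*\in\partial_Af(x_0)$, then (3) gives $T^*x^*\in\operatorname{cl}T^*U_\delta$ for every $T$. This means that $x^*\in\operatorname{cl}^*U_\delta$. □

We come to the main theorem.

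**THEOREM 7.** *Let $\partial$ be a calculus on $\mathcal X$ satisfying* (2). *Then, for every $X\in\mathcal X$ and every function $f$ which is Lipschitz around $x_0\in X$,*

$$\partial f(x_0)\subset\bar\partial f(x_0)=\partial_Af(x_0).$$

*In particular, $\partial_A$ is the only closed calculus on $\mathcal X$ satisfying* (2).

**PROOF:** Properties $(M_1)$, $(F)$ and $(B)$ hold, so $\partial_A\subset\bar\partial$ by Lemma 6. Since $\partial_A$ is closed, it remains to prove $\partial\subset\partial_A$.

By (i) we may assume that $f$ is Lipschitz on $X$. Fix $x^*\in\partial f(x_0)$, an injective linear $T:\mathbb R^n\to X$, and $\delta,\varepsilon>0$. Write $A=A(T,\delta)$ and choose $P$ with $PT=I$. By (3), it is enough to show that $\operatorname{dist}(T^*x^*,A)\le3\varepsilon$.

For $r>0$ consider the partial Moreau envelope

$$h(x,r)=\min_{v\in\mathbb R^n}\,[f(x+rTv)+\varepsilon r|v|^2/2].$$

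If $v$ is a minimiser, comparison with $v+u/r$ gives

$$f(x+rTv+Tu)\ge f(x+rTv)-\varepsilon\langle v,u\rangle-\varepsilon|u|^2/(2r)\qquad(u\in\mathbb R^n).$$

As $f$ is Lipschitz, the minimisers are therefore bounded independently of $(x,r)$. They satisfy $-\varepsilon v\in A$ when $(x,r)$ is near $(x_0,0)$. In particular the bounded set

$$V=\{v\in\mathbb R^n:\operatorname{dist}(-\varepsilon v,A)\le\varepsilon\}$$

is nonempty.

Let $q(w,r)=\max_{|\xi|\le1}(\langle\xi,w\rangle-r|\xi|^2/2)$. This function is Lipschitz on $\mathbb R^n\times\mathbb R$, with constant $1$ in $w$. It equals $|w|^2/(2r)$ when $r>0$ and $|w|\le r$. Writing $w=y-Px$, define

$$\Phi_v(x,y,r)=f(x+Tw+rTv)+\varepsilon r|v|^2/2+\varepsilon\langle v,w\rangle+\varepsilon q(w,r),$$

and put $H=\inf_{v\in V}\Phi_v$. The functions $\Phi_v$, $v\in V$, have a common Lipschitz constant, and $H(x,Px,0)=f(x)$.

Let $r>0$ and $|w|\le r$. Then

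$$\Phi_v(x,y,r)=f(x+rTv')+\varepsilon r|v'|^2/2,\qquad\text{where }v'=v+w/r,$$

so $H(x,y,r)\ge h(x,r)$. If moreover $(x,r)$ is near $(x_0,0)$ and $v'$ is a minimiser for $h(x,r)$, then $v'-w/r\in V$, and equality holds. Thus $H$ satisfies (4).

Write $V$ as a finite union of nonempty sets $V_j$ of diameter at most $1$. Choose $v_j\in V_j$ and put $H_j=\inf_{v\in V_j}\Phi_v$. Since $H=\min_jH_j$, Lemma 3 and $(M_1)$ give $j$ and $\beta$ such that

$$(x^*,0,\beta)\in\partial H_j(x_0,Px_0,0).$$

Replacing $x$ by $x+sTu$ changes $w$ into $w-su$ and leaves $x+Tw$ unchanged. So it changes $H_j+\varepsilon\langle v_j,Px\rangle$ by at most $2\varepsilon|s||u|$. By $(B)$ and (ii),

$$|\langle T^*x^*+\varepsilon v_j,u\rangle|\le2\varepsilon|u|\qquad(u\in\mathbb R^n).$$

Since $v_j\in V$, we obtain $\operatorname{dist}(T^*x^*,A)\le3\varepsilon$. □

Let $\partial_F$ be the sequential limiting Fréchet subdifferential used in [11]. Call a calculus *sequentially closed* if $x^*\in\partial f(x_0)$ whenever $x_m\to x_0$, $x_m^*\in\partial f(x_m)$ and $x_m^*\to x^*$ weak-star.

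**COROLLARY 8.** *On the class of reflexive spaces, $\partial_F$ is the only sequentially closed calculus satisfying* (2).

**PROOF:** For Lipschitz functions on reflexive spaces $\partial_F=\partial_A$ (see [7, 11]). By Theorems 1 and 7 it suffices to show that a sequentially closed calculus satisfying (2) is closed.

Let $x^*\in\bar\partial f(x_0)$ and let $U_\delta$ be as in Lemma 6. For large $m_0$, the set $\bigcup_{m\ge m_0}U_{1/m}\times\{1/m\}$ is bounded by $(B)$, and $(x^*,0)$ lies in its weak closure. In a reflexive space, every point of the weak closure of a bounded set is the weak limit of a sequence from that set [4]. Along such a sequence $m\to\infty$, so $x^*\in\partial f(x_0)$. □

**REMARK.** If $\partial$ is a calculus, so is $\partial^\sharp f=-\partial(-f)$, and the union of two calculi is a calculus. Hence $\partial_A\cup\partial_A^\sharp$ is a closed calculus, which shows that the second inclusion in (2) cannot be dropped. Nor can the closure be omitted from Theorem 7. On Asplund spaces $\partial_F$ is a calculus satisfying (2) (see [13]), but its values need not be weak-star closed [1].

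## 3. SUBDIFFERENTIALS CONTAINED IN THAT OF CLARKE

We now drop (2) and consider calculi with $\partial\subset\partial_C$. These satisfy $(B)$. Call a function $\psi$ on $\mathbb R^d$ *sharp* if it is convex and Lipschitz, $\psi(0)=0$ and $\psi\ge c|\cdot|$ for some $c>0$.

**LEMMA 9.** *Let $\partial\subset\partial_C$ be a calculus and let $\psi$ be sharp on $\mathbb R^d$. Then $0\in\partial(-\psi)(0)$ if and only if $0\in\partial(-|\cdot|)(0)$, where $|\cdot|$ is the norm of $\mathbb R^d$.*

**PROOF:** Suppose that $G(0)=0$ and that $G-I$ has Lipschitz constant less than $1$. Then $0\in\partial_C(y^*\circ G)(0)$ forces $y^*=0$. So, by (1), $0\in\partial(g\circ G)(0)$ implies $0\in\partial g(0)$.

Consider the Lipschitz mapping $\Psi(u)=\psi(u)u/|u|$, with $\Psi(0)=0$. Since $\psi=|\Psi|$, it suffices to show that $\Psi$ is bijective and that $\Psi$ and $\Psi^{-1}$ are finite compositions of mappings $G$ as above.

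For $0\le s\le1$ put $\Psi_s=(1-s)I+s\Psi$ and $\psi_s=(1-s)|\cdot|+s\psi$. The functions $\psi_s$ are sharp, with a common constant $c$ and a common Lipschitz constant $k$. Each $\Psi_s$ maps every ray from the origin bijectively onto itself. Let $0\le a\le a'$, let $\omega,\omega'$ be unit vectors and put $\Delta=|\Psi_s(a\omega)-\Psi_s(a'\omega')|$. Then

$$\Delta^2=(\psi_s(a'\omega')-\psi_s(a\omega))^2+\psi_s(a\omega)\psi_s(a'\omega')|\omega-\omega'|^2.$$

Hence $\Delta\ge ca|\omega-\omega'|$ and, by convexity, $\Delta\ge c(a'-a)-ka|\omega-\omega'|$. It follows that every $\Psi_s^{-1}$ is Lipschitz with constant $2/c+k/c^2$. Therefore

$$\Psi_s\circ\Psi_{s'}^{-1}-I=(s-s')(\Psi-I)\circ\Psi_{s'}^{-1}$$

has Lipschitz constant less than $1$ when $|s-s'|$ is small. A fine subdivision of $[0,1]$ gives both factorisations. □

**THEOREM 10.** *Let $\partial\subset\partial_C$ be a closed calculus on $\mathcal X$. Assume that $\partial f_0(\bar x)\ne\partial_Cf_0(\bar x)$ for one continuous concave function $f_0$ on a space in $\mathcal X$ and one point $\bar x$. Then $\partial_A\subset\partial$ on every space in $\mathcal X$. In particular, $0\in\partial f(x)$ at every local minimiser $x$ of a locally Lipschitz function $f$.*

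**PROOF:** By Lemma 6 it suffices to establish $(F)$. We first prove $(M_d)$ for some $d$.

After subtracting an affine function, we may assume that $f_0\le f_0(\bar x)=0$ and $0\notin\partial f_0(\bar x)$. This set is weak-star closed. So there are an injective linear mapping $T$ on some $\mathbb R^d$ and $\varepsilon>0$ such that $|T^*x^*|>\varepsilon$ for all $x^*\in\partial f_0(\bar x)$. By Lemma 2(a), (b), the convex function $\psi=-f_0(\bar x+T\cdot)+\varepsilon|\cdot|$ satisfies $0\notin\partial(-\psi)(0)$. Its infimal convolution with a large multiple of the norm is sharp and agrees with it near zero. Lemma 9 now gives

$$(8)\qquad0\notin\partial(-\psi)(0)\quad\text{for every sharp }\psi\text{ on }\mathbb R^d.$$

Let $\mu_m(t)=\min(t_1,\dots,t_m)$. Any $\lambda\in\partial\mu_m(0)$ is a probability vector, because $\partial\subset\partial_C$. We claim that it has at most $d$ nonzero coordinates. If $m=d+1$ and all its coordinates are positive, then

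$$\mu_m(t)-\langle\lambda,t\rangle=-\psi(t_1-t_m,\dots,t_d-t_m)$$

with $\psi$ sharp. The inner linear mapping is onto, so Lemma 2(a) contradicts (8).

For general $m$, suppose that $\lambda$ has more than $d$ nonzero coordinates. Divide the indices into $d+1$ groups, each meeting the support of $\lambda$, and let $g_i$ be the minimum over the $i$th group. Apply (1) to $\mu_m=\mu_{d+1}\circ(g_1,\dots,g_{d+1})$. It gives $\lambda\in\partial(\sum_i\alpha_ig_i)(0)$ with some $\alpha_i=0$. By Lemma 2(c), $\lambda$ vanishes on the $i$th group, a contradiction.

Given functions $f_j$, discard those which do not attain the minimum at $x$ and subtract the common value of the others. The claim, formula (1) and Lemma 2(b) then give $(M_d)$.

Now let $\varphi$ and $c$ be as in $(F)$, and let $k$ be a Lipschitz constant of $\varphi$. We adapt the proof of Proposition 5 so that $d$ subgradients cannot cancel one another. Put $C=8k$, $R=2+C/c$ and $S=4R$. Partition the torus $\mathbb R^n/S\mathbb Z^n$ into $N$ sets of diameter at most $1$. By Erdős's theorem [3], there is a finite graph with chromatic number greater than $N$ and no cycle of length at most $d$. Take three disjoint copies $\Gamma_0,\Gamma_1,\Gamma_2$ of it.

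Let $X$ be the Euclidean space of families $x=(x_a)$ of vectors of $\mathbb R^n$, indexed by all the vertices. Orient the edges arbitrarily. For an edge $e=(a,b)$ of $\Gamma_i$ put $P_ex=(x_a-x_b)/2$, so that $|P_ex|\le|x|$, and put $Z_e=Z(S,0,i)$. Define

$$h(x,r)=\min_e\ \inf_{(z,\rho)\in Z_e}\,[\varphi(P_ex-z)+C|r-\rho|].$$

Given $x$ and $r>0$, choose $\rho=2^l$ with $|r-\rho|\le r/3$, and let $i\equiv l\pmod 3$. Colour each vertex $a$ of $\Gamma_i$ by the part of the torus containing $x_a/(2\rho)$. Some edge $e$ has both ends of the same colour, and then $|P_ex-z|\le\rho$ for some $(z,\rho)\in Z_e$. Thus $h(x,r)\le k\rho+Cr/3\le Cr/2$. As in Proposition 5, the value $h(x,r)$ is attained at an edge $e$ and a point $(z,\rho)\in Z_e$ satisfying (7), with $P_e$ in place of $P$.

Let $(\Lambda_e,\Theta_e)$ be given by Lemma 4 for $Z_e$, and define $D_e$ like $D$ in Proposition 5, with $Z_e$ in place of $Z$. For $x,y\in X$ and $r\in\mathbb R$ put

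$$H_e(x,y,r)=\varphi(P_ex-\Lambda_e)+C|r-\Theta_e|+D_e(\Lambda_e,\Theta_e),$$

with $\Lambda_e$ and $\Theta_e$ evaluated at $(P_ey,r)$. Then $H_e(x,x,0)=0$ and $H_e(x,y,r)\ge h(x,r)$. If $r>0$ and $|y-x|\le r$, then for a minimising edge $e$ the point $(P_ey,r)$ lies in the corresponding set (6), so equality holds. Hence $H=\min_eH_e$ satisfies (4) with $P=I$.

Lemma 3, applied with $f=0$, gives $(0,0,\beta)\in\partial H(0,0,0)$. By $(M_d)$ and Lemma 2(d), there is a nonempty set $\mathcal E$ of at most $d$ edges such that

$$\sum_{e\in\mathcal E}\alpha_eP_e^*\xi_e=0,\qquad\alpha_e>0,\quad\xi_e\in\partial\varphi(0).$$

The set $\mathcal E$ contains no cycle, so some vertex belongs to exactly one edge $e\in\mathcal E$. The component of the sum at that vertex is $\pm\alpha_e\xi_e/2$. Hence $\xi_e=0$, which proves $(F)$. □

**COROLLARY 11.** *Let $\partial\subset\partial_C$ be a closed calculus on $\mathcal X$.*

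- (a) *If $\partial(-|\cdot|)(0)\ne[-1,1]$ on the real line, then $\partial=\partial_A$. If $\partial|\cdot|(0)\ne[-1,1]$, then $\partial=\partial_A^\sharp$.*
- (b) *In every case, $\partial$ agrees with $\partial_C$ for all continuous convex functions or for all continuous concave functions.*

**PROOF:** If the closed set $\partial(-|\cdot|)(0)$ is not $[-1,1]$, it omits some $a\in(-1,1)$. Lemma 9, applied to the sharp functions $s\mapsto|s|+a's$ with $|a'|<1$, shows that it omits all of $(-1,1)$. So (2) holds and Theorem 7 applies. Applying this to $\partial^\sharp$ gives the second half of (a). Assertion (b) follows from Theorem 10, since $\partial_A=\partial_C$ for continuous convex functions. □

**REMARK.** We do not know whether a closed calculus contained in $\partial_C$, and agreeing with it for both convex and concave functions, must contain $\partial_A$ or $\partial_A^\sharp$.
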